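# LOW RANK LEARNING OF A COVARIANCE MATRIX WITH SHRINKAGE INVERSE WISHART PRIORS: THRESHOLDS AND POSTERIOR LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage inverse Wishart (SIW) priors of Berger, Sun and Song give a proper posterior for a $k\times k$ normal covariance matrix $\Sigma$ from $m\ll k$ observations. What this posterior learns was left open. We study the question for scalar prior scale matrices, assuming that the true eigenvalues are bounded and have a limiting distribution with enough support points. There is an infinite sequence of thresholds. If $k^{1-1/r}\ll m\ll k^{1-1/(r+1)}$, the posterior is consistent for $k^{-1}\operatorname{tr}\Sigma^j$, $j\le r$. The eigenvalue distribution of a posterior draw then converges to an explicit maximum entropy law, which depends on the truth only through these $r$ moments. The next moment and the normalized log determinant are in general not learned. Under the modified reference prior, in similar ranges of $m$, the limit is a Gauss–Radau quadrature of the true spectrum, and a positive fraction of the eigenvalues collapses to zero. Finally, suppose that the limiting spectrum has infinite support and $\log k\ll m\le k^{1-\eta}$ for some $\eta>0$. Adding a Dirichlet process level to the SIW prior then lowers the sample size needed for $r\ge2$ moments to $k^{1-2/r}$, up to logarithms, which is optimal. Posterior limits at the thresholds themselves are not treated.

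*MSC2020 subject classifications.* Primary 62F15; secondary 62H12, 60B20.

*Key words and phrases.* Covariance, low rank learning, maximum entropy, objective priors, shrinkage priors.

## 1. Introduction.

A prior for a large covariance matrix must often be combined with far fewer observations than there are variables. It then matters which conclusions come from the data and which from the prior.

Suppose that the columns of the $k\times m$ matrix $Y$ are independent $N_k(0,\Sigma)$ vectors, and put $S=YY'$. In terms of the eigenvalues of $\Sigma$, the inverse Wishart and Jeffreys priors contain the repulsive factor $\prod_{i<j}|\lambda_i-\lambda_j|$. Following Yang and Berger [21], Berger, Sun and Song [2] removed this factor and obtained the *shrinkage inverse Wishart* (SIW) priors. They found that even some improper members of the class give proper posteriors from three observations, whatever the dimension. Their simulations suggested that global features of $\Sigma$, such as the trace and the determinant, can be learned when $m<k$. They called this *low rank learning*, and asked for a theory of it with $m$ growing and no sparsity assumptions.

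The published Bayesian theory concerns other settings. Contraction rates and Bernstein–von Mises theorems for unstructured $\Sigma$ require $k$ to be small relative to $m$ ([8, 18]). Kim, Lee, Park and Lee [14] allow $k\gg m$ with a generalized SIW prior, but study a fixed number of diverging spikes. Yekutieli, Xiang, Wallin and Bogdan [22] place a Pólya tree prior on the eigenvalue distribution and assess it numerically. On the frequentist side, Kong and Valiant [16] estimate $k^{-1}\operatorname{tr}\Sigma^r$ consistently when $m\gg k^{1-2/r}$, $r\ge2$. Thus much more than the trace can be learned, and the question is how much of it a posterior uses.

We find the limit of the posterior spectrum when $m$ is a power of $k$ with exponent in $(0,1)$, other than $1/2,2/3,3/4,\dots$. The true spectrum is assumed to be bounded and nondegenerate, and the prior scale matrix to be a multiple of the identity. The results are governed by the quantities
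$$J_j=m^jk^{2-j},\qquad j=1,2,\dots. \tag{1.1}$$
Roughly, $J_j$ is the information in the data about the $j$th spectral moment. An SIW prior makes the eigenvalues independent, so it holds information of order $k$ about their empirical distribution. This is so even for the flat prior on the eigenvalues. The data therefore fix the moments with $J_j\gg k$, and the prior supplies the rest of the shape by maximizing entropy (Theorem 1). The modified reference prior instead maximizes the proportion of vanishing eigenvalues (Theorem 2). A hierarchical SIW prior holds information of order only $\log k$, and is optimal up to a logarithm (Theorem 3).

The main tool is a comparison of the laws of $Y'Y$ under two spectra that share $r$ moments. Related phenomena are known. Spherical integrals of small rank are governed by free cumulants [11]. The isotropic Wishart law has an infinite sequence of phase transitions [3]. Moment matching gives lower bounds for quantum spectrum estimation [7]. Here we need to control the log likelihood of general spectra to within $o(k)$, while its natural size is $km$. We also need tests that are valid for unbounded spectra, because the posterior can put part of a moment into a few very large eigenvalues.

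Section 2 states the results. Section 3 gives the two properties of $Y'Y$ on which they rest, and Section 4 deduces the theorems. Section 5 describes what is not covered. The longer proofs are in the Appendix.

## 2. Limits of the posterior distributions.

### 2.1. Setting.

Write $\Sigma=\Gamma\Lambda\Gamma'$, where $\Lambda=\operatorname{diag}(\lambda)$ and the eigenvalues $\lambda=(\lambda_1,\dots,\lambda_k)$ are *unordered*. Under every prior below, $\Gamma$ has the Haar distribution independently of $\lambda$, and $\Pi$ denotes the prior for $\lambda$. The $\mathrm{SIW}(a,cI_k)$ prior is
$$\Pi=\nu^{\otimes k},\qquad \nu(dx)=x^{-a}e^{-c/(2x)}\,dx,\quad x>0. \tag{2.1}$$
By an *SIW prior* we mean (2.1) with $a$ and $c$ fixed, and either $c>0$, or $c=0$ and $a<1$. This includes the uniform prior $\pi^U$, for which $a=c=0$. The *modified reference prior* $\pi^{\rm MR}$ is (2.1) with $c=0$ and $a=1-1/(2k)$. All these posteriors are proper when $m+2a>2$ ([2], Section 2.2).

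Let $\mu_\lambda=k^{-1}\sum_i\delta_{\lambda_i}$. For a probability measure $\mu$ put $u_j(\mu)=\int x^j\,d\mu$, and write
$$u_j(\lambda)=u_j(\mu_\lambda)=k^{-1}\operatorname{tr}\Sigma^j,\qquad u=(u_1,\dots,u_r).$$
Limits are taken as $k\to\infty$ with $m=m(k)$, and $x\ll y$ means $x/y\to0$.

**Standing assumption.** The true matrix $\Sigma_0$ has eigenvalues $\lambda^0\in(0,K]^k$ for some fixed $K\geq 1$, and $\mu_{\lambda^0}$ converges weakly to a law $\mu_0$. The eigenvectors are arbitrary.

We put $v_j=u_j(\mu_0)$ and $v=u(\mu_0)$. We say that $(C_r)$ holds if $\mu_0$ has at least $r$ support points in $(0,\infty)$.

An event holds *with high posterior probability* (w.h.p.p.) if its posterior probability tends to one in probability under $\Sigma_0$. A function of $\Sigma$ converges to a limit if it lies in each neighborhood of that limit w.h.p.p.

We shall use the full conditional distribution from Section 3.2.1 of [2]. Put $h_i=(\Gamma'S\Gamma)_{ii}+c$ and $n=m+2a-2$. Under (2.1),
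$$h_i/\lambda_i,\ i\le k,\quad\text{are independent }\chi^2_n\text{ variables given }(\Gamma,Y). \tag{2.2}$$
Hence, for $n>2$ and $n>4$, respectively,
$$E\{u_1(\lambda)\mid\Gamma,Y\}=\frac{\operatorname{tr}S+ck}{k(n-2)},\qquad \operatorname{Var}\{u_1(\lambda)\mid\Gamma,Y\}=\frac{2\sum_ih_i^2}{k^2(n-2)^2(n-4)}. \tag{2.3}$$

### 2.2. SIW priors.

For $\theta\in\mathbb R^r$ define
$$\nu_\theta(dx)=\exp\Big\{-\sum_{j=1}^r\theta_jx^j-\psi(\theta)\Big\}\,\nu(dx),$$
where $\psi(\theta)$ is the logarithm of the normalizing constant. Let $H(\mu)=\int\log(d\mu/d\nu)\,d\mu$, with $H(\mu)=\infty$ if $\mu$ has no density. The next lemma, proved in Appendix A.1, defines the limit law.

**LEMMA 1.** *Under $(C_r)$, there is exactly one $\theta\in\mathbb R^r$ such that $\psi(\theta)<\infty$ and*
$$u_j(\nu_\theta)=v_j\ \ (j<r),\qquad u_r(\nu_\theta)\le v_r,\qquad \theta_r\{u_r(\nu_\theta)-v_r\}=0. \tag{2.4}$$
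*For this $\theta$,*
$$h:=\inf\{H(\mu):\mu\text{ has compact support},\ u(\mu)=v\}=-\psi(\theta)-\theta'v. \tag{2.5}$$

Denote this $\nu_\theta$ by $\mu_r^*$. It is the maximum entropy law relative to $\nu$, in the generalized sense of Csiszár [5].

**THEOREM 1.** *Consider an SIW prior. Fix $r\ge1$, assume $(C_r)$, and suppose that*
$$k^{1-1/r}\ll m\ll k^{1-1/(r+1)}. \tag{2.6}$$

(a) *$k^{-1}\operatorname{tr}\Sigma^j\to v_j$ for $j=1,\dots,r$.*

(b) *If $\mathcal B_k$ are Borel sets with $\limsup k^{-1}\log(\mu_r^*)^{\otimes k}(\mathcal B_k)<0$, then $\lambda\notin\mathcal B_k$ w.h.p.p.*

(c) *Consequently,*
$$\mu_\lambda\to\mu_r^*\text{ weakly},\qquad k^{-1}\log|\Sigma|\to\int\log x\,d\mu_r^*,\qquad \max_i\lambda_i\to\infty.$$

**REMARK 1.** Let $1\ll m\ll\sqrt k$, so that $r=1$. Under $\pi^U$, the limit is the exponential distribution with mean $v_1$. Even if $\Sigma_0=I_k$, the posterior of $|\Sigma|^{1/k}$ concentrates at $e^{-\gamma}\approx0.56$, where $\gamma$ is Euler's constant.

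Now let $a>2$ and $c>0$, and suppose that $v_1$ exceeds the prior mean $c/(2a-4)$. Then $\theta=0$, so the bulk of the posterior spectrum stays at the prior. The trace is nevertheless correct, and its excess is carried by $o(k)$ large eigenvalues. The same happens to the $r$th moment whenever the inequality in (2.4) is strict.

**COROLLARY 1.** *Consider an SIW prior and assume (2.6). There is a $\mu_0$, with infinite compact support in $(0,\infty)$, at which the posterior of $k^{-1}\operatorname{tr}\Sigma^{r+1}$ is inconsistent. The same is true of $k^{-1}\log|\Sigma|$.*

PROOF. Let $\theta=(0,\dots,0,1)'$. By Lemma 5 in Appendix A.1, there is such a $\mu_0$ with the same first $r$ moments as $\nu_\theta$ and with $v_{r+1}<u_{r+1}(\nu_\theta)$. Then $\mu_r^*=\nu_\theta$. For $M$ large,
$$u_{r+1}(\lambda)\ge\int\min(x^{r+1},M)\,d\mu_\lambda\to\int\min(x^{r+1},M)\,d\nu_\theta>v_{r+1}.$$
Since $\log x$ is not a polynomial, there are two densities on $[1,2]$ with the same first $r$ moments and different means of $\log x$. They have the same $\mu_r^*$, so consistency for the determinant fails at one of them. □

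The trace is learned, but its credible intervals are not reliable.

**COROLLARY 2.** *Under the conditions of Theorem 1 with $r\ge2$,*
$$\frac mk(\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_0)\to c-(2a-4)v_1.$$
*Unless this limit is zero, equal-tailed credible intervals for $\operatorname{tr}\Sigma$, of any fixed level, have frequentist coverage tending to zero.*

PROOF. By (2.2) and Theorem 1(a), w.h.p.p. we have $\sum h_i^2\le4m^2\sum\lambda_i^2\le Cm^2k$. The variance in (2.3) is then $O(1/(km))=o(m^{-2})$. Also, $\operatorname{tr}S/k=mu_1(\lambda^0)+o_P(1)$. Substitute this in the mean in (2.3) and apply Chebyshev's inequality. □

### 2.3. The modified reference prior.

Let $q\ge0$ and assume $(C_{2q+1})$. There is a unique probability measure $\rho_q$ with $q+1$ atoms, one of them at zero, that has the same first $2q$ moments as $\mu_0$. Its other atoms are positive. It is the *Gauss–Radau quadrature* of $\mu_0$ ([9], Section 1.4). For example,
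$$\rho_0=\delta_0,\qquad \rho_1=\Big(1-\frac{v_1^2}{v_2}\Big)\delta_0+\frac{v_1^2}{v_2}\,\delta_{v_2/v_1}.$$

**THEOREM 2.** *Consider $\pi^{\rm MR}$. Fix $q\ge0$, assume $(C_{2q+1})$, and let $m\ll k^{1-1/(2q+2)}$. Suppose that $m\ge3$ if $q=0$, and that $m\gg k^{1-1/(2q)}(\log k)^{1/(2q)}$ if $q\ge1$. Then $k^{-1}\operatorname{tr}\Sigma^j\to v_j$ for $1\le j\le2q$, while*
$$\mu_\lambda\to\rho_q\text{ weakly},\qquad k^{-1}\log|\Sigma|\to-\infty.$$

Thus this posterior treats $\Sigma$ as nearly singular, however well conditioned $\Sigma_0$ is.

### 2.4. A hierarchical SIW prior.

A proper SIW prior specifies the distribution from which the eigenvalues are drawn. We can let that distribution be unknown, as [22] do with a Pólya tree. The *hierarchical SIW prior* draws $F$ from a Dirichlet process with fixed mass $\alpha$ and a fixed inverse gamma base distribution, and then draws $\lambda_1,\dots,\lambda_k$ independently from $F$.

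**THEOREM 3.** *Fix $r\ge2$. Suppose that $\log k\ll m\le k^{1-\eta}$ for some $\eta>0$, and consider truths for which $\mu_0$ has infinite support.*

(a) *If $J_r\gg\log k$, then under the hierarchical SIW prior there is a constant $M$, depending on the truth, such that w.h.p.p.*
$$k^{-1}|\operatorname{tr}\Sigma^j-\operatorname{tr}\Sigma_0^j|\le M\sqrt{(\log k)/J_j},\qquad j=1,\dots,r.$$

(b) *If $J_r$ is bounded, no estimator of $k^{-1}\operatorname{tr}\Sigma_0^r$ is consistent at all such truths. If $J_r\to\infty$, none has error $o_P(J_r^{-1/2})$ at all of them.*

The prior does not depend on $r$, $m$ or $K$. Table 1 summarizes the three theorems.

TABLE 1. *Low rank learning when $m\asymp k^\beta$ and $\mu_0$ has infinite support*

| Range of $\beta$ | SIW limit | $\pi^{\rm MR}$ limit | Moments learned at every truth, SIW | Moments learned, hierarchical SIW |
|---|---|---|---|---|
| $(0,1/2)$ | $\mu_1^*$ | $\delta_0$ | first 1, not the 2nd | at least 2 |
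| $(1/2,2/3)$ | $\mu_2^*$ | $\rho_1$ | first 2, not the 3rd | at least 4 |
| $(2/3,3/4)$ | $\mu_3^*$ | $\rho_1$ | first 3, not the 4th | at least 6 |
| $(3/4,4/5)$ | $\mu_4^*$ | $\rho_2$ | first 4, not the 5th | at least 8 |

## 3. Two properties of the Gram matrix.

Put $Z=\Lambda^{-1/2}\Gamma'Y$, with rows $z_1',\dots,z_k'$. Given $(\lambda,\Gamma)$, the entries of $Z$ are independent standard normals, and
$$G=Y'Y=Z'\Lambda Z=\sum_i\lambda_iz_iz_i'.$$
Let $P_\lambda$ be the law of $G$, and let $P_0=P_{\lambda^0}$. It is unchanged when $\lambda$ is permuted. We write $\Pr_\lambda$ for probabilities of events that also involve $Z$.

### 3.1. Spectra with equal moments.

The *length* of a piecewise $C^1$ path $\lambda(t)$ is $\int\|\dot\lambda(t)\|_\infty\,dt$.

**PROPOSITION 1.** *For $r\ge0$ and $K\ge1$, there are constants $C,c_0>0$ with the following property. Let $m\le c_0k$. Let $\lambda(t)$, $0\le t\le1$, be a path of length $\ell$ in $(0,K]^k$ along which $u_1\ge1/K$ and $u_1,\dots,u_r$ are constant. For a set $\mathcal A$ of positive probability, put $L_t=2-\log P_{\lambda(t)}(\mathcal A)$. Then*
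$$\sqrt{L_1}\le e^{C\ell}\sqrt{L_0}+(e^{C\ell}-1)\sqrt{J_{r+1}},$$
*provided that the right side is less than $\sqrt{c_0k}$.*

For $r=0$, no moment is required to be constant. The proof is in Appendix A.2.

### 3.2. Spectra with different moments.

A large eigenvalue $\lambda_i$ has little effect on $G$ if $z_i$ happens to be short. We exclude this through the event
$$\mathcal D=\{|z_i|^2\le2m\text{ for all }i,\ \text{ and }|z_i|^2\ge m/2\text{ whenever }\lambda_i\ge1\},$$
which will be shown to hold w.h.p.p.

**PROPOSITION 2.** *Let $r\ge2$, $\log k\ll m\le k$ and $1\ll t\ll m$. There are sets $\mathcal E$ with $P_0(\mathcal E)\to1$, and a constant $C=C(r,K)$, such that the following hold for large $k$ and every $\lambda\in(0,\infty)^k$.*

(a) *If $u_1(\lambda)>C$, then $\Pr_\lambda(G\in\mathcal E,\mathcal D)=0$.*

(b) *If $\Pr_\lambda(G\in\mathcal E,\mathcal D)>Ce^{-t^2}$, then*
$$|u_j(\lambda)-u_j(\lambda^0)|\le C\big(tJ_j^{-1/2}+t^2J_j^{-1}\big),\qquad j=1,\dots,r. \tag{3.1}$$

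The proof is in Appendix A.3.

## 4. Proofs of the theorems.

As in [10], we combine tests with a lower bound for the marginal likelihood. The lower bound uses a comparison of probabilities in place of Kullback–Leibler neighborhoods, in the spirit of [15].

### 4.1. The marginal likelihood.

Let $R=\int(dP_\lambda/dP_0)(G)\,\Pi(d\lambda)$. By invariance of Haar measure, the posterior law of $(\lambda,Z)$ depends on $Y$ only through $G$. The marginal measure of $G$ is $R\,dP_0$. Therefore
$$E_0\big[1_{\mathcal A}(G)\,R\,\Pi\{(\lambda,Z)\in\mathcal B\mid Y\}\big]=\int\Pr\nolimits_\lambda\{G\in\mathcal A,\ (\lambda,Z)\in\mathcal B\}\,\Pi(d\lambda). \tag{4.1}$$
By Markov's inequality, for constants $R_k>0$,
$$P_0(R\ge R_k)\to1\ \text{ and }\ \Pi(\mathcal B_k)=o(R_k)\quad\Longrightarrow\quad\lambda\notin\mathcal B_k\text{ w.h.p.p.} \tag{4.2}$$

Call $\lambda$ *$L$-accessible* if $P_\lambda(\mathcal A)\ge e^{-L}$ whenever $P_0(\mathcal A)\ge1/k$. If every point of $N$ is $L$-accessible and $0<\Pi(N)<\infty$, then
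$$P_0\{R\ge\Pi(N)e^{-L}\}\ge1-1/k. \tag{4.3}$$
Otherwise the complementary event $\mathcal A$ would satisfy
$$\Pi(N)e^{-L}\le\int_NP_\lambda(\mathcal A)\,d\Pi\le E_0(R1_{\mathcal A})<\Pi(N)e^{-L}.$$

To produce accessible points we use the maps
$$T_\vartheta(x)=x+\sum_{l=1}^r\vartheta_lx^{l+1},\qquad\vartheta\in\mathbb R^r,$$
applied to each coordinate. Let $d_1$ be the $L_1$ Wasserstein distance. The following lemma is proved in Appendix A.4.

**LEMMA 2.** *Let $r\ge1$, and assume $(C_r)$ and $J_{r+1}=o(k)$. Let $\mu$ be a probability measure on $[0,K']$, $K'\ge K$, with $u(\mu)=v$ and at least $r$ positive support points. For each small $\eta>0$, there are $\delta,C>0$ such that the following holds for large $k$. On the set*
$$N_\delta=\{\lambda\in(0,K']^k:d_1(\mu_\lambda,\mu)\le\delta\}$$
*there is a continuous function $\vartheta(\lambda)$, with $|\vartheta(\lambda)|\le\eta$, such that every positive vector within $1/k$ of $T_{\vartheta(\lambda)}\lambda$ in the maximum norm is $C(J_{r+1}+\log k)$-accessible.*

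**LEMMA 3.** *In the setting of Lemma 2, consider an SIW prior or $\pi^{\rm MR}$. With $P_0$-probability tending to one,*
$$\log R\ge\log\Pi(N_\delta)-C_1\eta k-o(k),$$
*where $C_1$ does not depend on $\eta$.*

PROOF. Cover $\{|\vartheta|\le\eta\}$ by $O(k^{2r})$ balls of radius $k^{-2}$ centered in it. For one of the centers, $\vartheta^*$, the set
$$N'=\{\lambda\in N_\delta:|\vartheta(\lambda)-\vartheta^*|\le k^{-2}\}$$
has prior mass at least a constant times $k^{-2r}\Pi(N_\delta)$. Put $T=T_{\vartheta^*}$. By Lemma 2, all points of $TN'$ are $L$-accessible with $L=o(k)$.

Uniformly on $(0,K']$, the functions $dT/dx-1$, $T(x)/x-1$ and $1/T(x)-1/x$ are $O(\eta)$. A change of variables in (2.1) gives $\Pi(TN')\ge e^{-C_1\eta k}\Pi(N')$. Now apply (4.3). □

### 4.2. Learning the moments.

**LEMMA 4.** *Let $r\ge2$, $\log k\ll m\le k$ and $1\ll s\ll J_r$. Suppose that*

(i) *$\Pi\{u_1\le b\}\le e^{O(s)}$ for each fixed $b$;*

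(ii) *$P_0(R\ge e^{-Cs})\to1$ for some $C$;*

(iii) *$\mathcal D$ holds w.h.p.p.*

*Then, for some $M$, w.h.p.p. we have $|u_j(\lambda)-u_j(\lambda^0)|\le M\sqrt{s/J_j}$ for all $j\le r$.*

PROOF. Take $t^2=M's$. Since $J_r\le J_2=m^2$, Proposition 2 applies. Use (4.1) with $\mathcal A=\mathcal E$, and with $\mathcal B$ the event that $\mathcal D$ holds and (3.1) fails. The right side is at most $Ce^{-M's}\Pi\{u_1\le C\}$. For $M'$ large, (i), (ii) and Markov's inequality show that the posterior probability of $\mathcal B$ tends to zero. The conclusion follows from (iii) and from $s/J_j\le s/J_r\to0$. □

For the priors (2.1), we have $h_i/\lambda_i=|z_i|^2+c/\lambda_i$. So (2.2) and the chi-square tail bounds give (iii) whenever $m\gg\log k$. Also,
$$\Pi\{u_1\le b\}\le e^{bk}\Big(\int e^{-x}\,d\nu\Big)^k.$$
This gives (i) with $s=k$ for SIW priors, and with $s=k\log k$ for $\pi^{\rm MR}$.

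### 4.3. Proof of Theorem 1.

Condition (2.6) says that $J_{r+1}\ll k\ll J_r$. Let $\mu$ have compact support, $u(\mu)=v$ and $H(\mu)<\infty$. Sanov's theorem, applied to $\nu$ restricted to $(0,K']$, gives $\log\Pi(N_\delta)\ge-kH(\mu)-o(k)$. By Lemma 3 and (2.5),
$$P_0\{R\ge e^{-k(h+\beta)}\}\to1\qquad\text{for every }\beta>0. \tag{4.4}$$

For $r\ge2$, part (a) follows from Lemma 4 with $s=k$. For $r=1$, it follows from (2.3). Indeed, the conditional mean tends to $v_1$, and the conditional variance is at most $2/(n-4)$ times the squared mean.

For (b), choose $\beta>0$ such that $(\mu_r^*)^{\otimes k}(\mathcal B_k)\le e^{-3\beta k}$ for large $k$. By (2.5),
$$\Pi(d\lambda)=\exp\big[-kh+k\theta'\{u(\lambda)-v\}\big]\,(\mu_r^*)^{\otimes k}(d\lambda).$$
Hence the part of $\mathcal B_k$ on which $\theta'\{u(\lambda)-v\}\le\beta$ has prior mass at most $e^{-k(h+2\beta)}$. It is excluded w.h.p.p. by (4.2) and (4.4). The remaining part is excluded by (a).

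Finally, let $f$ be bounded and continuous, or let $f=\log$. Under $\mu_r^*$, the function $f$ has a finite moment generating function near zero. By Chernoff's bound, (b) applies to the sets $\{|\int f\,d\mu_\lambda-\int f\,d\mu_r^*|>\delta\}$. This gives the first two limits in (c). The third holds because $\mu_r^*$ has unbounded support. □

### 4.4. Proof of Theorem 2.

Let $Q$ be the polynomial of degree $q$ that vanishes at the positive atoms of $\rho_q$ and has $Q(0)=1$. Then
$$w:=\rho_q(\{0\})=\int Q^2\,d\mu_0>0.$$
Put $r=2q+1$, so that $J_{r+1}=o(k)$. Since $\int xQ^2\,d\rho_q=0<\int xQ^2\,d\mu_0$, the number $\Delta=v_r-u_r(\rho_q)$ is positive.

*Step 1. A lower bound for $R$.* As $x\to\infty$, the first $r$ moments of
$$\rho'=(1-\Delta x^{-r})\rho_q+\Delta x^{-r}\delta_x$$
tend to $v$. Fix a small $\beta>0$ and take $x$ large. By Lemma 5, there is a compactly supported $\rho''$, with a density, such that $\mu=(1-\beta)\rho'+\beta\rho''$ has $u(\mu)=v$. We may assume that $\mu(\{0\})\ge w-2\beta$.

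Choose vectors in $[0,K']^k$, with $\lfloor k\mu(\{0\})\rfloor$ zero coordinates, whose empirical distributions tend to $\mu$. For large $k$, the set $N_\delta$ contains all points of $(0,K']^k$ within $\delta/2$ of such a vector in the maximum norm. Each side of this box has $\nu$-mass bounded below. The sides at zero coordinates have mass $2k(\delta/2)^{1/(2k)}\ge k$. Lemma 3 gives
$$P_0\{\log R\ge(w-3\beta)k\log k\}\to1. \tag{4.5}$$
For $q\ge1$, we have $J_{2q}\gg k\log k$. So Lemma 4 gives $u_j(\lambda)\to v_j$ for $j\le2q$.

*Step 2. Mass near zero.* By (2.3), the posterior mean of $u_1$ is $O_P(1)$. Thus $u_1\le\sqrt{\log k}$ w.h.p.p. Fix $0<b<w$. We have $\nu((0,b])\le2k$ and $\int_b^\infty e^{-x}d\nu\le C_b$, for a constant $C_b\ge1$. Summing over the possible sets $\{i:\lambda_i\le b\}$ gives
$$\Pi\big\{u_1\le\sqrt{\log k},\ \mu_\lambda([0,b])\le w-b\big\}\le e^{k\sqrt{\log k}}\,(2C_b)^k\,(2k)^{(w-b)k}.$$
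Take $3\beta<b$ in (4.5). By (4.2), $\mu_\lambda([0,b])>w-b$ w.h.p.p. Since
$$k^{-1}\log|\Sigma|\le\mu_\lambda([0,b])\log b+u_1(\lambda)$$
and $b$ is arbitrarily small, the assertion about the determinant follows. For $q=0$ we have $w=1$, and the proof is complete.

*Step 3. The limit for $q\ge1$.* It suffices to consider probability measures $\mu_l$ whose first $2q$ moments tend to those of $\mu_0$, and for which $\mu_l([0,b_l])\ge w-b_l$ with $b_l\to0$. We show that they converge to $\rho_q$.

The sequence is tight. Any limit point $\mu$ satisfies $\mu(\{0\})\ge w$, $u_j(\mu)=v_j$ for $j<2q$, and $u_{2q}(\mu)\le v_{2q}$. Therefore
$$w\le\mu(\{0\})\le\int Q^2\,d\mu\le\int Q^2\,d\mu_0=w.$$
So $\mu$ is carried by the atoms of $\rho_q$, and it has the same first $2q$ moments. These determine the weights, and $\mu=\rho_q$. □

### 4.5. Proof of Theorem 3.

(a) Since $m\le k^{1-\eta}$, there is a fixed $p$ with $J_{p+1}\le1$. Apply Lemma 2 with $p$ in place of $r$, taking for $\mu$ the $p$-point Gauss quadrature of $\mu_0$. This measure has $p$ positive atoms and matches $2p-1$ moments.

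Choose $\lambda\in N_\delta$ whose coordinates are these atoms, with multiplicities $k_1,\dots,k_p\ge1$. The $p$ distinct values of $T_{\vartheta(\lambda)}\lambda$ stay separated and lie in a fixed compact subset of $(0,\infty)$. Let $N$ consist of the vectors, in any order, that have exactly $p$ distinct values, within $1/k$ of these and with the same multiplicities. All points of $N$ are $O(\log k)$-accessible. By the sampling formula for the Dirichlet process [1],
$$\Pi(N)\ge\frac{k!}{\prod_lk_l!}\cdot\frac{\alpha^p\prod_l(k_l-1)!}{\alpha(\alpha+1)\cdots(\alpha+k-1)}\cdot(Ck)^{-p}\ge k^{-C'}.$$
By (4.3), $R\ge k^{-C''}$ with probability tending to one. Also, $\Pr_\lambda(\mathcal D^c)\le2ke^{-m/12}$ for all $\lambda$. So (4.1) shows that $\mathcal D$ holds w.h.p.p. The prior is proper, and Lemma 4 applies with $s=\log k$.

(b) Let $\delta_k$ be a small constant in the first case, and $J_r^{-1/2}$ in the second. By Remark 2 in Appendix A.4, there is a path of length $O(\delta_k)$ from $\lambda^0$ to a vector $\lambda^1$. It keeps $u_1,\dots,u_{r-1}$ fixed and increases $u_r$ by $\delta_k$. The sequence $\lambda^1$ is again a truth of the stated kind. By Proposition 1, $P_0(\mathcal A)\to1$ implies $\liminf P_{\lambda^1}(\mathcal A)>0$.

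Suppose that an estimator had error $o_P(\delta_k)$ at both spectra, for every sequence of eigenvector matrices. The same would then hold with Haar distributed eigenvectors. In that model, the law of $Y$ given $G$ does not depend on $\lambda$. Let $\varphi(G)$ be the conditional probability that the estimate is nearer to $u_r(\lambda^0)$ than to $u_r(\lambda^1)$. The set $\mathcal A=\{\varphi\ge1/2\}$ would satisfy $P_0(\mathcal A)\to1$ and $P_{\lambda^1}(\mathcal A)\to0$, which is impossible. □

## 5. Generalizations.

Theorem 1 leaves out the sample sizes $m\asymp k^{1-1/r}$. There the prior and the data hold comparable information about the $r$th moment. We expect the constraint on that moment to become a penalty, but have not proved this. Theorem 2 leaves out similar windows, of logarithmic width.

The proofs use the orthogonal invariance of the prior, so they do not cover general SIW scale matrices. Nor do they cover true spectra with diverging spikes. We have not studied computation for the hierarchical prior, although the update of $\Gamma$ given $\Lambda$ in [2] applies to it unchanged.

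## APPENDIX

### A.1. Proof of Lemma 1.

**LEMMA 5.** *Let $\mathcal V\subset\mathbb R^r$ be the set of vectors $u(\rho)$, where $\rho$ has a bounded density and compact support in $(0,\infty)$. If a law $\mu$ on $[0,\infty)$ has a finite $r$th moment and at least $r$ positive support points, then $u(\mu)$ is an interior point of $\mathcal V$.*

PROOF. The set $\mathcal V$ is convex, and its closure contains $(x,\dots,x^r)$ for every $x\ge0$. If $u(\mu)$ were not interior, a separating hyperplane would give a nonzero polynomial $\sum_j\beta_j\{x^j-u_j(\mu)\}$ that is nonnegative on $[0,\infty)$. Its integral under $\mu$ is zero. It would therefore have at least $r$ double roots, which is impossible in degree at most $r$. □

*Existence.* Let $h(y)$ be the infimum in (2.5) with $y$ in place of $v$. This function is convex. It is never $-\infty$, because $H(\mu)\ge-u_1(\mu)-\log\int e^{-x}d\nu$. By Lemma 5, it is finite near $v$. Let $-\theta$ be a subgradient at $v$. Then
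$$\inf\{H(\mu)+\theta'u(\mu):\mu\text{ has compact support}\}=h+\theta'v.$$
By the Gibbs variational formula, the infimum over laws on $[0,b]$ is $-\log\int_0^b\exp(-\sum_j\theta_jx^j)\,d\nu$. Letting $b\to\infty$ proves $\psi(\theta)<\infty$ and (2.5). Since $\nu$ has a power tail, $\psi(\theta)<\infty$ forces $\theta_r\ge0$.

Let $\mu_l$ be a minimizing sequence in (2.5). Its Kullback–Leibler divergence from $\nu_\theta$ is $\mathrm{KL}(\mu_l,\nu_\theta)=H(\mu_l)-h\to0$. So $\mu_l\to\nu_\theta$. Uniform integrability and Fatou's lemma give the first two relations in (2.4).

If $\theta_r>0$, put $g_b(x)=\frac12\theta_rx^r1_{\{x>b\}}$. Then
$$\int g_b\,d\mu_l\le\mathrm{KL}(\mu_l,\nu_\theta)+\log\int e^{g_b}\,d\nu_\theta,$$
and the last term tends to zero as $b\to\infty$. Hence the $r$th moments also converge, which gives the third relation.

*Uniqueness.* Suppose that $\theta$ and $\phi$ both satisfy (2.4). Then $\theta_r,\phi_r\ge0$, and
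$$\mathrm{KL}(\nu_\theta,\nu_\phi)+\mathrm{KL}(\nu_\phi,\nu_\theta)=\phi_r\{u_r(\nu_\theta)-v_r\}+\theta_r\{u_r(\nu_\phi)-v_r\}\le0.$$
Thus $\theta=\phi$. □

### A.2. Proof of Proposition 1.

Fix a point of the path. Constants depend only on $r$ and $K$. Differentiating the Gaussian density gives
$$\frac d{dt}P_{\lambda(t)}(\mathcal A)=E\{\zeta1_{\mathcal A}(G)\},\qquad\zeta=\sum_i\frac{\dot\lambda_i}{2\lambda_i}(|z_i|^2-m).$$
Write $F_1\equiv F_2$ if $E(F_1\mid G)=E(F_2\mid G)$. We shall construct $F\equiv\zeta$ such that
$$\|F\|_{L^p}\le C\|\dot\lambda\|_\infty\big(\sqrt{pJ_{r+1}}+p\big),\qquad2\le p\le c_0k. \tag{A.1}$$
Given (A.1), Hölder's inequality with $p=L_t$ yields
$$|\dot L_t|\le\|F\|_{L^p}\,P_{\lambda(t)}(\mathcal A)^{-1/p}\le eC\|\dot\lambda\|_\infty\big(\sqrt{L_tJ_{r+1}}+L_t\big)$$
as long as $L_t\le c_0k$. Gronwall's inequality for $\sqrt{L_t}+\sqrt{J_{r+1}}$ then proves the proposition.

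By linearity we may take $\|\dot\lambda\|_\infty=1$. The construction uses integration by parts along the level sets of $G$. The resulting identities are of Schwinger–Dyson type (compare [4]). Put
$$\epsilon=\sqrt{m/k},\qquad\tau=m^{-1}\operatorname{tr},\qquad\bar G=G/k,\qquad\Delta=Z'Z/k-I,\qquad B_j=Z'\dot\Lambda\Lambda^jZ/k.$$

*Step 1. Moment bounds.* We use two standard facts about an $n\times m$ standard Gaussian matrix with $n\ge m+4$. All its singular values lie within $\sqrt m+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ ([6], Theorem II.13). For $x\ge1$, its smallest singular value is at least $(n-m+1)/(ex\sqrt n)$, except with probability $x^{-(n-m)}$ ([13], Proposition 10.4).

At least $k/(2K^2)$ of the $\lambda_i$ exceed $1/(2K)$. Thus $2KG$ dominates a standard Wishart matrix with that many degrees of freedom. For $c_0$ small, it follows that
$$\omega=1+\|Z\|/\sqrt k+\|\bar G^{-1}\|$$
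has bounded $L^p$ norm for all $p$ up to a constant multiple of $k$. Here $\|\cdot\|$ is the operator norm. In particular, all variables below are integrable.

*Step 2. An identity.* For diagonal $D$, put $G_D=Z'DZ$. For an $m\times m$ matrix $M$, define the vector field
$$V_M(Z)=DZMG-ZM'G_{D\Lambda}.$$
The matrix $Z'\Lambda V_M=G_{D\Lambda}MG-GM'G_{D\Lambda}$ is antisymmetric. Hence the derivative of $G$ along $V_M$ is zero, even when $M$ depends on $Z$. Gaussian integration by parts, against smooth functions of $G$ with compact support in the positive definite cone, gives
$$\operatorname{tr}(Z'V_M)-\operatorname{div}V_M\equiv0.$$
For constant $M$ and diagonal $D,A$, direct differentiation gives
$$\operatorname{div}(DZMG_A)=\operatorname{tr}D\,\operatorname{tr}(MG_A)+(m+1)\operatorname{tr}(MG_{DA}).$$
The two terms with the factor $m+1$ cancel in $\operatorname{div}V_M$. Now let $M=M(Z)$, and write $V_M=\sum_{b,d}M_{bd}V_{E_{bd}}$, where the $E_{bd}$ are the matrix units. We obtain
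$$\operatorname{tr}\{(G_D-(\operatorname{tr}D)I)MG\}\equiv k\operatorname{tr}(G_{D\Lambda}M\Delta)+\sum_{b,d}\partial_{bd}M_{bd}, \tag{A.2}$$
where $\partial_{bd}$ denotes the derivative along $V_{E_{bd}}$.

First take $D=\dot\Lambda\Lambda^{-1}$ and $M=G^{-1}$. The last sum vanishes, and
$$\zeta\equiv\tfrac12km\,\tau(B_0\bar G^{-1}\Delta). \tag{A.3}$$

Next take $D=\dot\Lambda\Lambda^j$ with $0\le j<r$. Then $\operatorname{tr}D=0$, because $u_{j+1}$ is constant along the path. Also,
$$\partial_{bd}\Delta=k(U_{bd}+U_{bd}'),\qquad U_{bd}=B_jE_{bd}\bar G-(I+\Delta)E_{db}B_{j+1}.$$
Let $N$ be a word in $\Delta,\bar G,\bar G^{-1}$, multiplied by normalized traces of such words. With $M=N\bar G^{-1}$, (A.2) becomes
$$\tau(B_jN)\equiv\tau(B_{j+1}N\bar G^{-1}\Delta)+\frac1{km}\sum_{b,d}\big\{d_\Delta(N\bar G^{-1})[U_{bd}+U_{bd}']\big\}_{bd}. \tag{A.4}$$
Here $d_\Delta(\cdot)[U]$ is the derivative with respect to $\Delta$ in the direction $U$.

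*Step 3. Iteration.* A *monomial* is an expression $\beta\epsilon^e\prod_l\tau(W_l)$, where $\beta$ is a nonrandom number with $|\beta|\le1$ and $e\ge0$. The $W_l$ are words in $\Delta,\bar G,\bar G^{-1}$ and the $B_j$, and exactly one letter $B_j$ occurs in the whole product. The *weight* is $e$ plus the number of letters $\Delta$.

Apply (A.4) to a monomial. The first term on the right has one more $\Delta$. In the sum, each term removes one $\Delta$ and inserts exactly one of $B_j,B_{j+1}$. The sums over $b,d$ are evaluated by
$$\sum(PE_{bd}Q)_{bd}=\operatorname{tr}P\operatorname{tr}Q,\qquad\sum(PE_{db}Q)_{bd}=\operatorname{tr}(PQ'),$$
$$\sum P_{bd}\,\tau(QE_{bd})=\tau(PQ),\qquad\sum P_{bd}\,\tau(QE_{db})=\tau(PQ').$$
In terms of normalized traces, the coefficients are therefore $m/k$, $1/k$ or $1/(km)$. Each is at most $\epsilon^2$.

Thus (A.4) replaces a monomial by a bounded number of monomials. Their weight is larger by at least one, and their index $j$ is larger by at most one. Starting from (A.3), we may apply it $r$ times. This gives $F\equiv\zeta$, where $F/(km)$ is a sum of boundedly many monomials, each of bounded length and of weight at least $r+1$.

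*Step 4. Concentration.* We have $EF=E\zeta=0$. The function $F$ is smooth off the set $\{\operatorname{rank}Z<m\}$, which has codimension greater than one. The Gaussian Poincaré inequality in $L^p$ ([19], Theorem 2.2) gives
$$\|F\|_{L^p}\le C\sqrt p\,\big\||\nabla F|\big\|_{L^p}. \tag{A.5}$$
Each letter has operator norm at most $C\omega^2$. Its differential in $Z$ has norm at most $C\omega^3/\sqrt k$, with Frobenius norms on both sides. For $r=0$, this gives $|\nabla F|\le C\omega^C\sqrt{km}$, and (A.1) follows.

Let $r\ge1$, and put $\xi=\{\tau(\Delta^{2r})\}^{1/(2r)}$. When one letter of a monomial is differentiated, at least $(r-e)_+$ letters $\Delta$ remain. Use $|\tau(PQ)|\le m^{-1/2}\|P\|_F\{\tau(Q'Q)\}^{1/2}$, with $P$ the differentiated letter. Apply Hölder's inequality for normalized Schatten norms to $(r-e)_+$ of the remaining letters $\Delta$, and bound all other letters in operator norm. This gives
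$$|\nabla F|\le C\omega^C\sqrt{km}\,(\epsilon+\xi)^r.$$
If $\sigma_1,\dots,\sigma_m$ are the singular values of $Z$, then $\xi\le\omega\xi_0$, where
$$\xi_0=\Big\{m^{-1}\sum_b|\sigma_b/\sqrt k-1|^{2r}\Big\}^{1/(2r)}.$$
By Step 1, $E\xi_0\le C\epsilon$. As a function of $Z$, $\xi_0$ is Lipschitz with constant $m^{-1/(2r)}k^{-1/2}$. Gaussian concentration gives $\|\xi_0\|_{L^{2rp}}\le C\epsilon+Cm^{-1/(2r)}\sqrt{p/k}$. By Step 1 and the Cauchy–Schwarz inequality, for $p\le c_0k$,
$$\big\||\nabla F|\big\|_{L^p}\le C\sqrt{km}\,\big\{\epsilon^r+m^{-1/2}(p/k)^{r/2}\big\}\le C\big(\sqrt{J_{r+1}}+\sqrt p\big).$$
Together with (A.5), this proves (A.1). □

### A.3. Proof of Proposition 2.

We use the following inequalities ([17], Lemma 1). If $\beta_i\ge0$ and the $g_i$ are independent standard normals, then each of
$$\sum\beta_i(g_i^2-1)\le2|\beta|\sqrt x+2\|\beta\|_\infty x,\qquad\sum\beta_i(g_i^2-1)\ge-2|\beta|\sqrt x \tag{A.6}$$
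fails with probability at most $e^{-x}$.

For $w\in[0,\infty)^k$, put
$$X_w=\sum_iw_i(z_iz_i'-I),\qquad\kappa_j(w)=m^{j-1}\sum_iw_i^j,\qquad M_j(w)=\sum_\pi\prod_{\mathsf b\in\pi}\kappa_{|\mathsf b|}(w).$$
The last sum is over the noncrossing partitions of $\{1,\dots,j\}$ without singletons. Thus $M_1=0$ and, for $j\ge2$, $M_j-\kappa_j$ is a polynomial in the $\kappa_l$ with $2\le l<j$.

**LEMMA 6.** *Let $m\gg\log k$, and fix $A\ge1$ and $j\geq1$. Suppose that $\max w_i\le A/m$ and $\sum w_i^2\le A/m$. There is $b_0=b_0(A)$ such that $\Pr(\|X_w\|>b_0)\le e^{-m}$. If $f$ is a fixed smooth function with compact support, equal to $x^j$ on $[-b_0,b_0]$, then for large $k$ and all $t\ge1$,*
$$\Pr\big\{\max_i|z_i|^2\le2m,\ |\operatorname{tr}f(X_w)-mM_j(w)|>Ct\big\}\le2e^{-t^2},$$
*where $C=C(A,f)$.*

PROOF. Apply (A.6) on a $1/4$-net of the unit sphere with at most $9^m$ points. For suitable $b_0$, this gives $\Pr(\|X_w\|>b_0y)\le e^{-my}$ for $y\ge1$. Hence $E\operatorname{tr}f(X_w)=E\operatorname{tr}X_w^j+O(1)$.

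Now use the genus expansion for real Wishart matrices (see [20]). A Wick pairing with $\alpha$ free column indices, whose row indices form a partition $\pi$, contributes $m^{\alpha+|\pi|-j}\prod_{\mathsf b\in\pi}\kappa_{|\mathsf b|}$ to $E\operatorname{tr}X_w^j$. Centering removes the partitions with singletons. One has $\alpha+|\pi|\le j+1$, and the pairings giving equality correspond bijectively to the noncrossing partitions. Since $\kappa_l\le A^{l-1}$ for $l\ge2$, we get $E\operatorname{tr}X_w^j=mM_j(w)+O(1)$.

For the fluctuations we argue as in [12]. On the convex set $\{\max|z_i|^2\le2m\}$,
$$|\nabla\operatorname{tr}f(X_w)|^2\le4\|f'\|_\infty^2\sum_iw_i^2|z_i|^2\le C.$$
Extend the function from this set to the whole space, keeping its Lipschitz constant and its bound $O(m)$. The complement has probability at most $ke^{-m/12}=O(1/m)$, so the mean changes by $O(1)$. Gaussian concentration completes the proof. □

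*The set $\mathcal E$.* Let $w^0=\lambda^0/\sqrt{km}$, $b_1=b_0(K^2)$ and $X=\{G-ku_1(\lambda^0)I\}/\sqrt{km}$. Define
$$\mathcal E=\{\|X\|\le b_1,\ \ |\operatorname{tr}X^j-mM_j(w^0)|\le t\text{ for }j\le r\}.$$
Lemma 6 gives $P_0(\mathcal E)\to1$. On $\mathcal E$ we have $\|G\|\le Ck$. If $\mathcal D$ also holds, then
$$u_1(\lambda)\le1+\frac{2\operatorname{tr}G}{km}\le C,\qquad\max_i\lambda_i\le\frac{Ck}m. \tag{A.7}$$
This proves (a). We prove (b) in four steps.

*Step 1. Splitting the spectrum.* Put $A=4(7+b_1)$ and $V=\max(k,\sum\lambda_i^2)$. Call $i$ *large* if $\lambda_i>A\sqrt{V/m}$, and *small* otherwise. Large eigenvalues exceed one. Define
$$B=\sum_{\rm large}\lambda_iz_iz_i',\qquad G_1=G-B,\qquad\sigma=\sum_{\rm small}\lambda_i,\qquad d=ku_1(\lambda^0)-\sigma.$$
Let $w_i=\lambda_i/\sqrt{Vm}$ for small $i$, and $w_i=0$ otherwise. Lemma 6 applies to $w$. Fix smooth compactly supported functions $f_j$ equal to $x^j$ for $|x|\le\max\{b_0(A),b_1\}$.

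Outside an event of probability $(2r+3)e^{-t^2}$, the following hold on $\mathcal D$:
$$|\operatorname{tr}G_1-m\sigma|\le4t\sqrt{Vm}, \tag{A.8}$$
$$\operatorname{tr}(BG_1)\ge\sigma\operatorname{tr}B-2t\sqrt V\,\|B\|_F, \tag{A.9}$$
$$|\operatorname{tr}f_j(X_w)-mM_j(w)|\le Ct,\qquad j\le r. \tag{A.10}$$
Here (A.8) follows from (A.6) and $At\le m$. Inequality (A.9) follows from (A.6) conditionally on $B$, which is independent of $G_1$. Under the hypothesis of (b), some outcome satisfies $G\in\mathcal E$, $\mathcal D$ and (A.8)–(A.10). We fix such an outcome.

*Step 2. The large eigenvalues.* Since $md=\operatorname{tr}B+(\operatorname{tr}G_1-m\sigma)-\sqrt{km}\operatorname{tr}X$,
$$m|d|\le\operatorname{tr}B+5t\sqrt{Vm}. \tag{A.11}$$
Also, $\operatorname{tr}B\le2m\sum_{\rm large}\lambda_i\le2m\sqrt{Vm}/A$. Hence $|d|\le7\sqrt{Vm}$. From $\|X\|\le b_1$ and (A.9),
$$\|B\|_F^2=\operatorname{tr}(BG)-\operatorname{tr}(BG_1)\le\tfrac14A\sqrt{Vm}\operatorname{tr}B+2t\sqrt V\,\|B\|_F.$$
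In the other direction, on $\mathcal D$,
$$\|B\|_F^2\ge\sum_{\rm large}\lambda_i^2|z_i|^4\ge\tfrac12A\sqrt{Vm}\operatorname{tr}B.$$
Therefore $\|B\|_F\le4t\sqrt V$. Using the last display again, together with (A.11) and $t\ll m$, we obtain
$$\sum_{\rm large}\lambda_i^2\le\frac{64t^2V}{m^2},\qquad\operatorname{rank}B\le t,\qquad\operatorname{tr}B\le t\sqrt{Vm},\qquad|d|\le6t\sqrt{V/m}. \tag{A.12}$$

*Step 3. The small eigenvalues.* Put $\varrho=\sqrt{k/V}\le1$. Then
$$\varrho X=X_w+(B-dI)/\sqrt{Vm}.$$
By interlacing, a perturbation of rank at most $t$ changes $\operatorname{tr}f_j$ by at most $t\int|f_j'|$. By (A.12), the scalar shift also changes it by $O(t)$. Since $f_j(\varrho X)=\varrho^jX^j$, the definition of $\mathcal E$ and (A.10) give
$$M_j(w)=M_j(\varrho w^0)+O(t/m),\qquad j\le r.$$
All the $\kappa_j$ involved are bounded. Solving the triangular relations gives
$$\kappa_j(w)=\varrho^j\kappa_j(w^0)+O(t/m),\qquad2\le j\le r. \tag{A.13}$$
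If $V>k$, then (A.12) gives $\kappa_2(w)\ge1-64t^2/m^2$. The case $j=2$ of (A.13) then gives $\varrho^2K^2\ge1/2$ for large $k$. So $V\le2K^2k$ in all cases. Dividing (A.13) by $\varrho^j(m/k)^{j/2-1}$ yields
$$\Big|k^{-1}\sum_{\rm small}\lambda_i^j-u_j(\lambda^0)\Big|\le CtJ_j^{-1/2},\qquad2\le j\le r.$$

*Step 4. Conclusion.* For $j\ge2$, (A.7) and (A.12) give
$$k^{-1}\sum_{\rm large}\lambda_i^j\le C(k/m)^{j-2}t^2/m^2=Ct^2/J_j.$$
For $j=1$, (A.12) gives
$$|u_1(\lambda)-u_1(\lambda^0)|\le k^{-1}(|d|+2\operatorname{tr}B/m)\le CtJ_1^{-1/2}.$$
This proves (3.1). □

### A.4. Proof of Lemma 2.

For a law $\rho$ on $[0,K']$, let $T_\vartheta\rho$ be its image under $T_\vartheta$. The vector $u(T_\vartheta\rho)$ is a polynomial in $\vartheta$ and the first $r(r+1)$ moments of $\rho$.

Suppose that $\rho$ lies on the segment $\{(1-s)\mu_0+s\mu:0\le s\le1\}$. At $\vartheta=0$, this vector equals $v$, and its Jacobian in $\vartheta$ is $(j\int x^{j+l}d\rho)_{j,l\le r}$. The Jacobian is invertible, because $\rho$ has at least $r$ positive support points.

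The segment is compact, so the implicit function theorem gives $\delta_1>0$ with the following property. If $\rho$ is within $d_1$-distance $\delta_1$ of the segment and $|y-v|\le\delta_1$, then
$$u(T_\vartheta\rho)=y \tag{A.14}$$
has a unique small solution $\vartheta(\rho,y)$, and $|\vartheta(\rho,y)|\le\eta$. The solution is a smooth function of $y$ and of the moments of $\rho$, with bounded derivatives. For $\eta$ small, $T_\vartheta$ is increasing and maps $(0,K']$ into $(0,2K']$. Define $\vartheta(\lambda)=\vartheta(\mu_\lambda,u(\lambda^0))$.

Let $\lambda\in N_\delta$. By permutation invariance, we may sort both $\lambda$ and $\lambda^0$. Split the indices into residue classes modulo a fixed integer $n$. For a sorted vector, each class has an empirical distribution within $O(n/k)$ of that of the whole vector.

Move the coordinates linearly from $\lambda_i^0$ to $\lambda_i$, one class at a time. This gives a path $x(t)$ of length at most $nK'$. Its empirical distribution stays within $\delta+K'/n+o(1)$ of the segment. Choose $\delta$ and $n$ so that this is less than $\delta_1$, and put
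$$\lambda(t)=T_{\vartheta(\mu_{x(t)},\,u(\lambda^0))}\,x(t).$$
This path starts at $\lambda^0$ and ends at $T_{\vartheta(\lambda)}\lambda$. Its length is bounded independently of $k$ and $\lambda$, and $u_1,\dots,u_r$ are constant along it.

Let $P_0(\mathcal A)\ge1/k$. The condition $J_{r+1}=o(k)$ implies $m=o(k)$, and $v_1>0$ by $(C_r)$. So Proposition 1 applies, and at the endpoint
$$-\log P_{T_{\vartheta(\lambda)}\lambda}(\mathcal A)\le C(J_{r+1}+\log k).$$
Finally, join the endpoint by a straight line to any positive vector within $1/k$ of it. Apply Proposition 1 with $r=0$ and $\ell\le1/k$. Since $(e^{C/k}-1)\sqrt{J_1}=O(1)$, only the constant changes. □

**REMARK 2.** In (A.14), take $\mu=\mu_0$, $\rho=\mu_{\lambda^0}$ and $y=u(\lambda^0)+(0,\dots,0,s\delta_k)'$ for $0\le s\le1$. The vectors $T_{\vartheta(\rho,y)}\lambda^0$ form the path used for Theorem 3(b). At its endpoint, the empirical distribution converges to the image of $\mu_0$ under a strictly increasing map.

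## REFERENCES

[1] ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] BERGER, J. O., SUN, D. and SONG, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. *Ann. Statist.* **48** 2381–2403.

[3] CHÉTELAT, D. and WELLS, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *Ann. Statist.* **47** 2639–2670.

[4] COLLINS, B., GUIONNET, A. and MAUREL-SEGALA, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* **222** 172–215.

[5] CSISZÁR, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

[6] DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I 317–366. North-Holland, Amsterdam.

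[7] FANIZZA, M., O'DONNELL, R. and WADHWA, C. (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[8] GAO, C. and ZHOU, H. H. (2016). Bernstein–von Mises theorems for functionals of the covariance matrix. *Electron. J. Stat.* **10** 1751–1806.

[9] GAUTSCHI, W. (2004). *Orthogonal Polynomials: Computation and Approximation*. Oxford Univ. Press, Oxford.

[10] GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[11] GUIONNET, A. and MAÏDA, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* **222** 435–490.

[12] GUIONNET, A. and ZEITOUNI, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* **5** 119–136.

[13] HALKO, N., MARTINSSON, P. G. and TROPP, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **53** 217–288.

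[14] KIM, S., LEE, K., PARK, S. and LEE, J. (2025). Eigenstructure inference for high-dimensional covariance with generalized shrinkage inverse-Wishart prior. arXiv:2505.20668.

[15] KLEIJN, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202.

[16] KONG, W. and VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

[17] LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

[18] LEE, K. and LEE, J. (2018). Optimal Bayesian minimax rates for unconstrained large covariance matrices. *Bayesian Anal.* **13** 1215–1233.

[19] PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

[20] REDELMEIER, C. E. I. (2011). Genus expansion for real Wishart matrices. *J. Theoret. Probab.* **24** 1044–1062.

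[21] YANG, R. and BERGER, J. O. (1994). Estimation of a covariance matrix using the reference prior. *Ann. Statist.* **22** 1195–1211.

[22] YEKUTIELI, D., XIANG, D., WALLIN, J. and BOGDAN, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
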